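# One Extra Photon: The Exact Threshold for Entanglement Enabled Data Transmission against Gaussian Jammers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nötzel and Seitz showed that two-mode squeezed states allow communication over a jammed beam splitter without shared randomness, when the jammer chooses among three Gaussian states. We determine how far this effect extends when the jammer may use any mixture of multimode Gaussian states. Sender and jammer are limited to $E$ and $P$ photons per mode over the block, with probability tending to one. For the 50:50 beam splitter, the capacity without shared randomness equals the thermal-loss capacity if $P<E+1$, and is zero otherwise. Mixtures of Gaussian codewords already fail at $P=E$. Codewords that entangle at most $k$ modes at a time fail at $P=E+1-1/(36k^2)$. We also find the exact threshold for every other transmissivity. The main step is to show that the tensor powers of a phase-insensitive one-mode Gaussian channel output only mixtures of Gaussian states if and only if the channel breaks entanglement.

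**Index Terms.** Arbitrarily varying channel, bosonic channel, entanglement depth, jamming, quantum non-Gaussianity

## I. Introduction

The Arbitrarily Varying Channel (AVC) [1] describes transmission in the presence of a jammer who knows the code. Without shared randomness, its capacity vanishes if the jammer can imitate the sender, a property called symmetrizability [2], [3]. For additive Gaussian noise this happens exactly when the jammer has at least the power of the sender [4].

In the optical version of this model, sender and jammer feed the two ports of a beam splitter. Its capacity *with* shared randomness was recently shown to be that of the thermal-loss channel, even against entangled jamming states [5].

Nötzel and Seitz [6] asked how communication can start without shared randomness. Their jammer chooses one of two coherent states or a thermal state in each use. Their sender overcomes it at equal energy by transmitting halves of Two-Mode Squeezed Vacuum (TMSV) states and measuring the other halves. They also show that this procedure creates correlation against every one-mode Gaussian jamming state. The companion work [7] treats displaced thermal states under an energy limit for each use, and observes that classically correlated light suffices there.

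All signals in these protocols are mixtures of Gaussian states. A jammer with multimode Gaussian optics can therefore run the sender's protocol on a false message. This leaves a question open: *If the jammer may use all Gaussian states, how much jamming power can be overcome, and is entanglement needed for it?*

We answer this under power limits on the whole block. Let $\eta$ be the sender's transmissivity. The capacity without shared randomness is positive if and only if
$$(1-\eta)P<\eta(E+1),$$
and it then equals the capacity with shared randomness. For $\eta=1/2$ we obtain the following picture.

| Codewords | Capacity against Gaussian jammers |
|---|---|
| mixtures of Gaussian states, as in [6], [7] | zero for $P\ge E$ |
| entanglement depth at most $k$ | zero for $P\ge E+1-\frac1{36k^2}$ |
| arbitrary | full for $P<E+1$, zero for $P\ge E+1$ |

The extra photon is the cost of heterodyning a false codeword and resending it as coherent light. We show that a Gaussian jammer has no cheaper way to imitate every code, because quantum non-Gaussianity [8], [9] survives noise up to the point where entanglement is broken. The closest result known to us is that of Ivan, Sabapathy and Simon [10], who relate entanglement breaking to all outputs being mixtures of *coherent* states. For mixtures of Gaussian states, no bounded number of modes gives such an equivalence (Lemma 11).

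Section II fixes the model. Section III constructs pilot states that the jammer cannot imitate. Section IV states and proves the coding theorems.

## II. Preliminaries

### A. Notation

Logarithms are natural, and $g(x)=(x+1)\log(x+1)-x\log x$. We fix $0<\eta<1$ and put $\eta'=1-\eta$ and $G=\eta/\eta'$.

The total photon number is $N$, and $\Pi_{\le d}$ projects onto $N\le d$. The thermal state with mean photon number $u$ is $S_u$. We write $\mathcal G_n$ for the trace-norm closed convex hull of the pure Gaussian states of $n$ modes.

A state has *entanglement depth* at most $k$ if it lies in the closed convex hull of the states that factorize over some partition of the modes into groups of size at most $k$.

### B. Arbitrarily Varying Channels

If sender and jammer prepare $n$-mode states $\rho$ and $\sigma$, the receiver obtains the state $\rho\boxplus\sigma$ of the modes $\sqrt\eta\,a_i+\sqrt{\eta'}\,e_i$. A code consists of states $\rho_1,\dots,\rho_M$ and a POVM $(\Lambda_m)$. Its average error is
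$$P_e(\sigma)=1-\frac1M\sum_m\operatorname{Tr}\Lambda_m(\rho_m\boxplus\sigma).$$
Codewords may be mixed. This covers private randomness and measurements on systems kept by the sender.

As in [5], we limit energy in probability. A sequence of $n$-mode states $\omega_n$ has *power at most $A$* if $\operatorname{Tr}\omega_n\Pi_{\le n(A+\epsilon)}\to1$ for every $\epsilon>0$.

Fix $E>0$ and $P\ge0$. A rate $R$ is achievable if there are codes such that

- $\liminf\frac1n\log M\ge R$;
- the average codewords have power at most $E$;
- $P_e(\sigma_n)\to0$ for every sequence $\sigma_n\in\mathcal G_n$ of power at most $P$.

The jamming sequence may depend on the codes. The capacity $C$ is the supremum of the achievable rates.

### C. Quantum Optics

*Characteristic functions.* Let $D(\xi)$ be the displacement operator and $\chi_\rho(\xi)=e^{|\xi|^2/2}\operatorname{Tr}\rho D(\xi)$. Then
$$\chi_{\rho\boxplus\sigma}(\xi)=\chi_\rho(\sqrt\eta\,\xi)\,\chi_\sigma(\sqrt{\eta'}\,\xi).\tag{1}$$

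*Heterodyne detection.* Put $e_\xi(z)=\exp(\xi\cdot\bar z-\bar\xi\cdot z)$. The heterodyne outcome $Z\in\mathbb C^n$ of $\rho$ satisfies
$$\hat Q_\rho(\xi):=\mathbb E\,e_\xi(Z)=e^{-|\xi|^2}\chi_\rho(\xi).$$
By (1), the outcome of $\rho\boxplus\sigma$ is distributed as
$$Y=\sqrt\eta\,X+\sqrt{\eta'}\,Z,\tag{2}$$
where $X$ and $Z$ are independent outcomes of $\rho$ and $\sigma$.

The law of $|Z|^2$ is the Gamma law of shape $n+N$, averaged over the photon number distribution. Hence $\mathbb E|Z|^2=n+\operatorname{Tr}\rho N$. Also, power at most $A$ is equivalent to $\mathbb P(|Z|^2>n(A+1+\epsilon))\to0$ for all $\epsilon>0$. On a fixed number of modes, states with tight photon number distributions form a relatively compact set in trace norm.

*Gaussian channels.* The phase-insensitive channel $\Phi_{G,\nu}$, for $G>0$ and $\nu\ge\max(0,G-1)$, acts as
$$\chi_\rho(\xi)\mapsto\chi_\rho(\sqrt G\xi)\,e^{-\nu|\xi|^2}.$$
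It breaks entanglement if and only if $\nu\ge G$ [11]. The channel $\Phi_{G,G}$ heterodynes its input and, on outcome $z$, prepares the coherent state $|\sqrt Gz\rangle$.

*Gaussian states.* The sets $\mathcal G_n$ contain all Gaussian states. They are stable under Gaussian channels, tensor products and partial traces. They are also stable under projecting some modes onto coherent states and normalizing. We need one counting estimate, proved in the Appendix.

**Lemma 1.** Let $d\ge1$ and $0<\epsilon<1$. There is a set $\mathbf V$ of Gaussian unit vectors on $k$ modes with
$$\log|\mathbf V|=O\big(k^2(k+d\log(d+1)+\log\tfrac1\epsilon)\big)$$
such that every Gaussian unit vector $\gamma$ has a $\gamma'\in\mathbf V$ with $\|\Pi_{\le d}(\gamma-\gamma')\|\le\epsilon$.

## III. Pilot Selection Procedure

We first determine how much noise destroys quantum non-Gaussianity.

**Theorem 2.** The channel $\Phi_{G,\nu}^{\otimes k}$ maps all states into $\mathcal G_k$ for every $k$ if and only if $\nu\ge G$. If $\nu<G$, then for all large $k$ there is a pure state with at most one photon per mode whose image lies outside $\mathcal G_k$.

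For $G=1$ and $\frac12\le\nu<1$ all outputs have nonnegative Wigner functions, so Wigner negativity cannot detect this effect. The proof combines two known ideas. Entangled Gaussian states violate the reduction criterion after local filtering [12], [13], and a random state has small overlap with every member of a small family [14].

*Proof.* If $\nu\ge G$, all outputs are mixtures of coherent states. Let $\nu<G$ and write $\Phi=\Phi_{G,\nu}$. Put
$$K_1=|0\rangle\langle0|+G^{-1/2}|1\rangle\langle1|,\qquad\Gamma(\cdot)=K_1\Phi(\cdot)K_1,$$
and, with $i,j\in\{0,1\}$,
$$f=\sum_{i,j}\langle i|\Gamma(|i\rangle\langle j|)|j\rangle,\qquad t=\sum_{i,j}\langle j|\Gamma(|i\rangle\langle i|)|j\rangle>0 .$$
For coherent states we have $\langle\beta|\Phi(|\alpha\rangle\langle\alpha|)|\beta\rangle=(1+\nu)^{-1}e^{-|\beta-\sqrt G\alpha|^2/(1+\nu)}$. Expanding in $\alpha$ and $\beta$ shows that
$$\langle1|\Phi(|1\rangle\langle0|)|0\rangle,\qquad\langle1|\Phi(|0\rangle\langle0|)|1\rangle,\qquad\langle0|\Phi(|1\rangle\langle1|)|0\rangle$$
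equal $(1+\nu)^{-2}$ times $\sqrt G$, $\nu$ and $1+\nu-G$, respectively. Therefore
$$f-t=\frac{(1+G)(1-\nu/G)}{(1+\nu)^2}>0.\tag{3}$$

Let $K=K_1^{\otimes k}$ and $\epsilon=e^{-k^2}$. We have $K=K\Pi_{\le k}$ and $\|K\|=e^{O(k)}$. By Lemma 1, the vectors $K\gamma$ with $\gamma$ Gaussian have an $\epsilon$-net of size $e^{O(k^4)}$.

Draw a unit vector $\psi$ uniformly from $\operatorname{span}\{|0\rangle,|1\rangle\}^{\otimes k}$. For fixed $v$ in this space and large $k$,
$$\mathbb P\big(|\langle\psi|v\rangle|^2>k^52^{-k}\|v\|^2\big)\le(1-k^52^{-k})^{2^k-1}\le e^{-k^5/2}.$$
Take a union bound over the net. Except with probability $\epsilon$, every Gaussian $\gamma$ satisfies $|\langle\psi|K\gamma\rangle|\le(k^52^{-k})^{1/2}\|K\gamma\|+2\epsilon$. On this event, linearity and continuity give
$$\langle\psi|K\sigma K|\psi\rangle\le2k^52^{-k}\operatorname{Tr}K\sigma K+8\epsilon^2\qquad\text{for all }\sigma\in\mathcal G_k.\tag{4}$$

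Suppose that $\sigma=\Phi^{\otimes k}(|\psi\rangle\langle\psi|)$ lies in $\mathcal G_k$ for every $\psi$. The first two moments of the uniform measure give
$$\mathbb E\langle\psi|K\sigma K|\psi\rangle=\frac{f^k+t^k}{2^k(2^k+1)},\qquad\mathbb E\operatorname{Tr}K\sigma K=\frac{t^k}{2^k}.$$
Averaging (4), and bounding its left side by $\|K\|^2$ on the exceptional event, we obtain
$$\tfrac12f^k\le2k^5t^k+4^k\big(8\epsilon^2+\|K\|^2\epsilon\big).$$
For large $k$ this contradicts (3). ∎

The sender's data signal will look thermal on average. We now select finitely many pilots that the jammer cannot exchange with it.

**Proposition 3.** Let $E_0>0$ and $0\le P_1<G(E_0+1)$. There exist $k$ and $k$-mode states $\rho_1,\dots,\rho_r$ of bounded photon number with the following property. With $\rho_0=S_{E_0}^{\otimes k}$, the equations
$$\rho_j\boxplus\sigma_0=\rho_0\boxplus\sigma_j\qquad(j=1,\dots,r)\tag{5}$$
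have no solution in states with $\operatorname{Tr}\sigma_0N\le kP_1$ and $\sigma_1,\dots,\sigma_r\in\mathcal G_k$.

*Proof.* Assume the contrary.

*Step 1: one solution for all pilots.* Let $\rho$ be a $k$-mode state of bounded photon number. Let $\mathbf A(\rho)$ be the set of states $\sigma_0$ with $\operatorname{Tr}\sigma_0N\le kP_1$ such that $\rho\boxplus\sigma_0=\rho_0\boxplus\sigma$ for some $\sigma\in\mathcal G_k$. This equation forces
$$\eta'\operatorname{Tr}\sigma N\le\operatorname{Tr}\rho N+kP_1,$$
so $\mathbf A(\rho)$ is compact. It is also convex. By assumption, all finite intersections of these sets are nonempty. Hence $\mathbf A_k=\bigcap_\rho\mathbf A(\rho)$ is nonempty for every $k$.

*Step 2: reduction to thermal mixtures.* The set $\mathbf A_m$ is invariant under passive $m$-mode unitaries. Averaging over them gives an element $\sum_dq_m(d)\pi_d\in\mathbf A_m$, where $\pi_d$ is maximally mixed on the $d$-photon subspace. Its $k$-mode marginal lies in $\mathbf A_k$, as one sees by padding $\rho$ with vacuum modes and tracing them out.

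The marginal of $\pi_d$ is diagonal in the Fock basis. A given pattern with $s$ photons has probability
$$\binom{d-s+m-k-1}{m-k-1}\Big/\binom{d+m-1}{m-1}.$$
As $m\to\infty$ and $d/m\to u$, this tends to $u^s/(1+u)^{s+k}$, its probability in $S_u^{\otimes k}$.

The laws of $d/m$ under $q_m$ have mean at most $P_1$. A subsequence therefore converges weakly, to a law of mean at most $P_1$. The corresponding mixture of the states $S_u^{\otimes k}$ lies in $\mathbf A_k$ for every $k$.

Let $\mu$ be the law of $\nu=u-GE_0$. Its mean is less than $G$. By (1), for every $k$ and every $\rho$ of bounded photon number there is a $\sigma\in\mathcal G_k$ with
$$\chi_\sigma(\xi)=\chi_\rho(\sqrt G\xi)\int e^{-\nu|\xi|^2}\mu(d\nu).\tag{6}$$

*Step 3: the noise is nonnegative.* Take $\rho$ to be the vacuum. Then
$$1\ge\langle0|\sigma|0\rangle=\pi^{-k}\int\hat Q_\sigma(\xi)\,d^{2k}\xi=\int(1+\nu)^{-k}\mu(d\nu),$$
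where the last integrand is infinite for $\nu\le-1$. As $k$ is arbitrary, $\nu\ge0$ almost surely.

If $G>1$, apply the loss channel $\Phi_{1/G,0}^{\otimes k}$ to $\sigma$. This preserves $\mathcal G_k$ and replaces $(G,\nu)$ by $(1,\nu/G)$ in (6). We may thus assume $G\le1$, and (6) becomes
$$\int\Phi_{G,\nu}^{\otimes k}(\rho)\,\mu(d\nu)\in\mathcal G_k .$$

*Step 4: isolating the least noise.* Apply this to $\rho$ padded with $l$ vacuum modes, and project those $l$ outputs onto the vacuum. The inclusion then holds with $\mu$ replaced by the probability measure proportional to $(1+\nu)^{-l}\mu(d\nu)$.

As $l\to\infty$, this measure concentrates at $\nu_0=\min\operatorname{supp}\mu<G$. By continuity in $\nu$, we get $\Phi_{G,\nu_0}^{\otimes k}(\rho)\in\mathcal G_k$ for all $k$ and all $\rho$ of bounded photon number. This contradicts Theorem 2. ∎

## IV. Main Result and Proof

**Theorem 4.** For $0<\eta<1$, $E>0$ and $P\ge0$, the capacity against mixtures of Gaussian states is
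$$C=\begin{cases}g(\eta E+\eta'P)-g(\eta'P),&P<G(E+1),\\[2pt]0,&P\ge G(E+1).\end{cases}$$

**Theorem 5.** Let $\eta\le1/2$.

1. If $P\ge GE$, no positive rate is achievable with codewords in $\mathcal G_n$.
2. If $P\ge G\big(E+1-\frac1{36k^2}\big)$, no positive rate is achievable with codewords of entanglement depth at most $k$.

**Remark 6.** Every jamming sequence of [6] is admissible here, with $P=\alpha^2$. The codewords of [6] lie in $\mathcal G_n$, because homodyning one half of a TMSV state prepares a Gaussian state. By Theorem 5, that protocol fails at equal power against the larger jammer class. Theorem 4 restores communication up to one further photon per mode.

**Remark 7.** Let $\eta\le1/2$ and $P=G(E+1-\Delta)$ with $\Delta>0$. Any positive rate requires entanglement depth greater than $1/(6\sqrt\Delta)$. The codes below achieve capacity with depth independent of $n$. Our selection of pilots uses compactness and gives no explicit upper bound on this depth.

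**Remark 8.** Some restriction on the jammer's states is necessary. For $\eta\le1/2$, the proof of Theorem 5 shows that an unrestricted jammer stops every code at $P=GE$.

The code will hide a short key in the positions of rare pilots. The receiver finds the key by pairwise comparisons, in the spirit of [3], and then uses it to decode the data, as in [15]. We prepare these two steps and the attacks in turn.

### Comparing Two Pilot Patterns

Let $P<G(E+1)$. Choose $0<E_0<E$ and $P_1>P$ with $P_1<G(E_0+1)$, and take $k,\rho_0,\dots,\rho_r$ from Proposition 3. Put $p(j)=\delta$ for $j\ge1$ and $p(0)=1-r\delta$. Choose $\delta>0$ so small that $p(0)>1/2$ and
$$\sum_ap(a)\operatorname{Tr}\rho_aN<kE,\qquad P+1+\delta<p(0)(P_1+1).\tag{7}$$

For a $k$-mode state $\sigma$ with heterodyne outcome $Z$, let $h_T(\sigma)=\mathbb E\min(|Z|^2,T)$. Call $(\sigma_0,\dots,\sigma_r)\in\mathcal G_k^{r+1}$ *feasible* if
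$$h_T(\sigma_b)\le k(P_1+1)\,p(0)/p(b)\qquad\text{for all }b.$$

There exist $T<\infty$, $\epsilon>0$ and a finite set $\Xi\subset\mathbb C^k$ such that any two feasible tuples $\sigma,\sigma'$ satisfy
$$\max_{j\ge1,\ \xi\in\Xi}\big|\hat Q_{\rho_j\boxplus\sigma_0}(\xi)-\hat Q_{\rho_0\boxplus\sigma_j'}(\xi)\big|\ge2\epsilon.\tag{8}$$

*Proof.* Otherwise, take violating tuples for $T=m$, $\epsilon=1/m$ and the first $m$ points of a dense sequence in $\mathbb C^k$. Feasibility and Markov's inequality make their heterodyne laws tight, and hence also their photon number distributions. So a subsequence converges in trace norm.

The limits lie in $\mathcal G_k$ and are feasible for every $T$. In particular $\operatorname{Tr}\sigma_0N\le kP_1$. The differences in (8) vanish in the limit on a dense set, and so everywhere. Thus $\sigma_0,\sigma_1',\dots,\sigma_r'$ solve (5), which is impossible. ∎

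Fix such $T,\epsilon,\Xi$, and let $n=k\ell$. A *pattern* is a word $x\in\{0,\dots,r\}^\ell$. It is *typical* if every letter $b$ occurs $\ell p(b)\pm\ell^{2/3}$ times. For patterns $x,x'$ and $y\in(\mathbb C^k)^\ell$, put
$$F_{ab}(\xi)=\frac1{\ell\,p(a)p(b)}\sum_{i:\ x_i=a,\ x_i'=b}e_\xi(y_i).$$
We say that $x$ *beats* $x'$ at $y$ if some feasible tuple satisfies
$$|F_{ab}(\xi)-\hat Q_{\rho_a\boxplus\sigma_b}(\xi)|<\epsilon\qquad\text{for all }a,b\text{ and }\xi\in\Xi.$$
Exchanging $x$ and $x'$ turns $F_{j0}$ into $F_{0j}$. By (8), two patterns never beat each other at the same $y$.

**Lemma 9.** There is a $c>0$ such that the following holds for all large $n$, every typical $x'$ and every $n$-mode Gaussian state $\gamma$. Draw $x$ from $p^{\otimes\ell}$, and let $Y$ be the heterodyne outcome of $(\bigotimes_i\rho_{x_i})\boxplus\gamma$, represented as in (2). Then
$$\mathbb P\big(x\text{ does not beat }x'\text{ at }Y,\ \ |Z|^2\le n(P+1+\delta)\big)\le e^{-cn}.$$

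*Proof.* Reveal the triples $(x_i,X_i,Z_i)$ block by block. Given the past, $Z_i$ is the heterodyne outcome of a $k$-mode Gaussian state $\gamma_i$. This is the state of the jammer's $i$th block conditioned on $Z_1,\dots,Z_{i-1}$. The pair $(x_i,X_i)$ is independent of the past and of $Z_i$. Therefore
$$\mathbb 1\{x_i=a\}\,e_\xi(Y_i)-p(a)\hat Q_{\rho_a\boxplus\gamma_i}(\xi)\qquad\text{and}\qquad\min(|Z_i|^2,T)-h_T(\gamma_i)$$
are bounded martingale differences.

Sum the first over $\{i:x_i'=b\}$ and the second over all $i$. Fix a small $\beta>0$. By Azuma's inequality, these finitely many sums all have modulus at most $\beta\ell$, except with probability $e^{-cn}$.

Let $\ell_b$ count the letters $b$ in $x'$, and put $\sigma_b=\ell_b^{-1}\sum_{i:x_i'=b}\gamma_i\in\mathcal G_k$. On the event just described, and if $|Z|^2\le n(P+1+\delta)$,
$$\Big|F_{ab}(\xi)-\frac{\ell_b}{\ell p(b)}\hat Q_{\rho_a\boxplus\sigma_b}(\xi)\Big|\le\frac\beta{p(a)p(b)},\qquad\sum_b\ell_b\,h_T(\sigma_b)\le\ell\big(k(P+1+\delta)+\beta\big).$$
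Typicality gives $\ell_b/(\ell p(b))\to1$. For small $\beta$ and large $n$, (7) shows that the tuple $(\sigma_b)$ is feasible, and the first estimate shows that $x$ beats $x'$. ∎

### Decoding the Data

The next lemma is a version of the random coding theorem of [5] for Gaussian codebooks. It is proved in the Appendix.

**Lemma 10.** Let $s>0$, $J\ge0$ and $R<g(s+J)-g(J)$. Draw at most $e^{nR}$ vectors $\alpha_m\in\mathbb C^n$ with independent circular Gaussian entries of variance $s$. There is a POVM, depending only on $s,J$ and these vectors, that identifies $m$ from $D(\alpha_m)\omega D(\alpha_m)^\dagger$ with expected average error at most
$$1-\operatorname{Tr}\omega\Pi_{\le nJ}+o(1),$$
uniformly over all $n$-mode states $\omega$.

### Symmetrizing Attacks

Let $\Theta$ be a one-mode channel that acts as $\chi_\rho(\xi)\mapsto\chi_\rho(\sqrt G\xi)\varphi(\xi)$ for some function $\varphi$. By (1),
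$$\rho_m\boxplus\Theta^{\otimes n}(\rho_{m'})=\rho_{m'}\boxplus\Theta^{\otimes n}(\rho_m)$$
for all codewords. Let $\bar\rho$ be the average codeword. Pairing $(m,m')$ with $(m',m)$, as in [2], gives
$$P_e\big(\Theta^{\otimes n}(\bar\rho)\big)\ge\frac12-\frac1{2M}.\tag{9}$$
So no positive rate is achievable if these jamming states are admissible.

Against codewords of bounded depth, the jammer can use the following channel.

**Lemma 11.** For every $k$ there is a rotation-invariant probability density $w$ on $\mathbb C$ with
$$\int|\zeta|^2w(\zeta)\,d^2\zeta\le1-\frac1{36k^2}$$
such that $\Psi(\rho)=\int w(\zeta)D(\zeta)\rho D(\zeta)^\dagger d^2\zeta$ has the following property. For every $j\le k$, the channel $\Psi^{\otimes j}$ maps all $j$-mode states into $\mathcal G_j$.

*Proof.* Put $\nu=1/(8k)$, $\kappa=\nu/(1+\nu)$ and $S=S_\nu$. With $\rho_{ij}=\langle i|\rho|j\rangle$, define
$$M_c(\rho)=\sqrt S\big[\rho_{00}+\sqrt\kappa(\rho_{10}a^\dagger+\rho_{01}a)+\kappa\rho_{11}(N+c)\big]\sqrt S.$$
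Then $M_c=M_1-(1-c)B$, where $B(\rho)=\kappa\rho_{11}S$.

*Step 1: three building blocks.* With $\phi_z=|0\rangle+\sqrt\kappa z|1\rangle$, we have
$$M_1(\rho)=\int\langle\phi_z|\rho|\phi_z\rangle\,\sqrt S|z\rangle\langle z|\sqrt S\,\frac{d^2z}\pi .$$
The vector $\sqrt S|z\rangle$ is proportional to a coherent state. So both $M_1$ and $B$ measure their input and prepare Gaussian states, with nonnegative weights.

For $\rho=|v\rangle\langle v|$, put $L=v_0+\sqrt\kappa v_1a^\dagger$. Then
$$M_{1/2}(\rho)=\sqrt S\Big[\big(\tfrac{L+L^\dagger}2\big)^2+\big(\tfrac{L-L^\dagger}{2i}\big)^2\Big]\sqrt S.$$
Each square is a nonnegative function of a single quadrature. By Mehler's formula, $\sqrt S$ maps quadrature eigenvectors to Gaussian vectors. Hence $M_{1/2}$ maps states into the cone generated by $\mathcal G_1$.

Consider a $j$-fold tensor product of the maps $M_1$ and $B$, with at most one factor replaced by $M_{1/2}$. Performing the measurements first shows that it maps states into the cone generated by $\mathcal G_j$.

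*Step 2: tensor powers.* Take $c=1-\beta$ with $\beta=1/(2k)=4\nu$. Then
$$M_c^{\otimes j}=\sum_{I\subset\{1,\dots,j\}}(-\beta)^{|I|}T_I,$$
where $T_I$ has the factor $B$ on $I$ and $M_1$ elsewhere. For each $I$ of odd size, pick $i\in I$. Combine the term of $I$ with a fraction $1/k$ of the term of $I\setminus\{i\}$. The result is
$$\frac{\beta^{|I|-1}}k\big(T_{I\setminus\{i\}}-\tfrac12T_I\big),$$
a positive multiple of a tensor product with the single factor $M_{1/2}$ at position $i$. Each set of even size is used at most $k$ times, so the remaining coefficients are nonnegative. By Step 1, $M_c^{\otimes j}$ maps states into the cone generated by $\mathcal G_j$.

*Step 3: averaging over displacements.* The same is then true for the $j$th tensor power of
$$\Psi(\rho)=\frac1{C_\nu}\int D(z)\,M_c\big(D(z)^\dagger\rho D(z)\big)D(z)^\dagger\,\frac{d^2z}\pi,\qquad C_\nu=1+\nu(1-4\kappa).$$
The integral converges in trace norm, because $\int\langle i|D(z)^\dagger\rho D(z)|i\rangle\,d^2z/\pi=1$.

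Write $W_A(\xi)=\operatorname{Tr}AD(\xi)$. Averaging a map $\rho\mapsto\operatorname{Tr}(\rho A)A'$ in this way multiplies $W_\rho(\xi)$ by $W_A(-\xi)W_{A'}(\xi)$ [16]. With $t=|\xi|^2$, the required formulas are
$$W_{|0\rangle\langle0|}=e^{-t/2},\qquad W_{|0\rangle\langle1|}=\xi e^{-t/2},\qquad W_{|1\rangle\langle1|}=(1-t)e^{-t/2},$$
$$W_S=e^{-(\nu+1/2)t},\qquad W_{a^\dagger S}=-(1+\nu)\bar\xi\,W_S,\qquad W_{NS}=\big(\nu-\nu(1+\nu)t\big)W_S,$$
together with $\sqrt Sa^\dagger\sqrt S=\sqrt\kappa\,a^\dagger S$. Since $\kappa(\nu+c)=\nu(1-4\kappa)$, the map $\Psi$ multiplies $W_\rho$ by
$$\frac{e^{-(1+\nu)t}}{C_\nu}\Big[1+2\nu t+(1-t)\big(\nu(1-4\kappa)-\nu^2t\big)\Big]=\frac{e^{-(1+\nu)t}}{C_\nu}\big[C_\nu+\nu\lambda t+\nu^2t^2\big],\tag{10}$$
where $\lambda=1-\nu+4\kappa$.

With $q=|\zeta|^2/(1+\nu)$, the function (10) is the Fourier transform of
$$w(\zeta)=\frac{e^{-q}}{\pi(1+\nu)C_\nu}\big[C_\nu+\kappa\lambda(1-q)+\kappa^2(q^2-4q+2)\big].$$
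We have $C_\nu\ge1$, $\lambda>0$ and $\lambda+4\kappa\le1+7\nu<2$. So the bracket is at least $(1-\kappa q)^2$. As (10) equals one at $t=0$, $w$ is a probability density.

Its second moment is minus the derivative of (10) in $t$ at zero, namely
$$1+\nu-\frac{\nu\lambda}{C_\nu}=1-\frac{2\nu^2}{C_\nu}\le1-\frac1{36k^2},$$
where we used $C_\nu\le9/8$. ∎

### Proof of Theorem 4

*Converse.* Take $\Theta=\Phi_{G,G}$ in (9). The jamming state is a mixture of coherent states. Its heterodyne outcome is $\sqrt GX+V$, where $X$ is the outcome of $\bar\rho$ and $V$ is an independent standard complex Gaussian vector. Its power is therefore at most $G(E+1)$. Hence $C=0$ for $P\ge G(E+1)$.

For any $P$, the jammer may send $S_P^{\otimes n}$. Truncating the codewords to at most $n(E+\epsilon)$ photons changes the average error by $o(1)$. Under a mean photon limit $E+\epsilon$, the thermal-loss channel has capacity $g(\eta(E+\epsilon)+\eta'P)-g(\eta'P)$ [17]. Letting $\epsilon\to0$ gives the upper bound.

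*The code.* Let $P<G(E+1)$, with parameters as in (7), and let
$$0<R<g(\eta E_0+\eta'P_1)-g(\eta'P_1).$$
We may assume $n=k\ell$, since fewer than $k$ surplus modes can be left empty and ignored.

A message is a pair $(u,m)$, with a key $u\le n^5$ and $m\le e^{n(1-2r\delta)R}$. Independently for each $u$, draw a pattern $x_u$ from $p^{\otimes\ell}$ and a codebook of vectors $\alpha_{u,m}$. Their entries are independent circular Gaussians of variance $E_0$, one for each mode in the blocks where $x_u$ is $0$.

The codeword for $(u,m)$ carries the coherent state $|\alpha_{u,m}\rangle$ in those blocks, and the pilot $\rho_j$ in each block where $x_u$ is $j\ge1$. Averaged over the codebook, it equals $\bigotimes_i\rho_{x_{u,i}}$.

The *key decoder* heterodynes all modes. It outputs $u$ if $x_u$ is typical and beats every typical $x_v$ with $v\ne u$. At most one key qualifies. The *data decoder* for key $u$ is the POVM of Lemma 10 on the data modes, with $s=\eta E_0$ and $J=\eta'P_1$. We first analyze the two decoders separately.

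*Expected errors.* For a jamming state $\sigma$, put $\theta(\sigma)=1-\operatorname{Tr}\sigma\Pi_{\le n(P+\delta/2)}$. Fix a pure Gaussian state $\gamma$. All $o(1)$ terms below are uniform in $\gamma$.

Let $e_u^<$ be the probability, averaged over $m$, that $x_u$ is atypical or fails to beat some typical $x_v$ with $v<u$. Define $e_u^>$ in the same way with $v>u$. The key error for $u$ is at most $e_u^<+e_u^>$.

Condition on the draws for all $v<u$. Lemma 9 and a union bound show that the conditional expectation of $e_u^<$ is at most
$$o(1)+\mathbb P\big(|Z|^2>n(P+1+\delta)\big)+n^5e^{-cn}\le\theta(\gamma)+o(1).$$
The same bound holds for $e_u^>$, given the draws for $v>u$.

Let $e_u^{\rm d}$ be the average error of the data decoder when it is told $u$, with $e_u^{\rm d}=1$ for atypical $x_u$. The data modes carry a marginal $\omega$ of $|0\rangle\langle0|^{\otimes n}\boxplus\gamma$, displaced by $\sqrt\eta\,\alpha_{u,m}$.

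Each jamming photon reaches the receiver independently with probability $\eta'$. So $\omega$ has at most $\eta'n(P+\delta)$ photons, except with probability $\theta(\gamma)+o(1)$. A typical pattern has $np(0)+o(n)$ data modes, and (7) implies $P+\delta<p(0)P_1$. Lemma 10 therefore gives $\mathbb E\,e_u^{\rm d}\le\theta(\gamma)+o(1)$.

*Choosing one code.* Apply Azuma's inequality to $(e_u^<)$ and $(e_u^{\rm d})$ in increasing order of $u$, and to $(e_u^>)$ in decreasing order. Each of the three averages over $u$ is at most $\theta(\gamma)+o(1)+n^{-1/2}$, except with probability $e^{-n^4/2}$.

Take the set $\mathbf V$ of Lemma 1 for $n$ modes, cutoff $n(P+\delta/2)$ and accuracy $1/n$. It has $e^{O(n^3\log n)}$ elements. With probability tending to one, the three bounds hold for all $\gamma\in\mathbf V$ at once.

The expected average codeword is $(\sum_ap(a)\rho_a)^{\otimes\ell}$. By (7), the law of large numbers and Markov's inequality, we can fix codes that satisfy these bounds and also have power at most $E$.

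Now let $\gamma$ be any pure Gaussian state, with approximant $\gamma'\in\mathbf V$. Then
$$\theta(\gamma')\le\theta(\gamma)+\tfrac2n,\qquad\|\gamma-\gamma'\|\le2\sqrt{\theta(\gamma)}+o(1).$$
So the key error and the data error are both $O(\sqrt{\theta(\gamma)})+o(1)$. Both errors, and $\theta$ itself, are continuous affine functions of the jamming state. By concavity of the square root, the bound extends to all $\sigma\in\mathcal G_n$. It tends to zero along every sequence of power at most $P$.

*Combining the decoders.* Let $(\Lambda_u)$ and $(\Lambda_{m|u})$ be the POVMs of the key decoder and the data decoders. The receiver uses the operators $\sqrt{\Lambda_u}\,\Lambda_{m|u}\sqrt{\Lambda_u}$. The gentle measurement lemma [18] gives
$$\big\|\omega-\sqrt\Lambda\,\omega\sqrt\Lambda\big\|_1\le\sqrt{8(1-\operatorname{Tr}\omega\Lambda)}$$
for any state $\omega$ and $0\le\Lambda\le1$. Hence the combined error tends to zero.

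The rate is $(1-2r\delta)R$. Letting first $\delta\to0$, and then $E_0\to E$ and $P_1\to P$, completes the proof. ∎

### Proof of Theorem 5

Since $G\le1$, the loss channel $\Phi_{G,0}$ exists. It preserves $\mathcal G_n$, and it maps power at most $A$ to power at most $GA$. Taking $\Theta=\Phi_{G,0}$ in (9) proves the first claim and Remark 8.

For the second claim, take $\Theta=\Phi_{G,0}\circ\Psi$ with $\Psi$ from Lemma 11. This channel has the form required for (9). If $\bar\rho$ has depth at most $k$, then Lemma 11, applied to each group of modes, gives $\Psi^{\otimes n}(\bar\rho)\in\mathcal G_n$.

The heterodyne outcome of $\Psi^{\otimes n}(\bar\rho)$ is $X+\zeta$. Here the entries of $\zeta$ are independent, centered, independent of $X$, and have density $w$. By the law of large numbers, and Chebyshev's inequality for the cross term, this state has power at most $E+1-1/(36k^2)$. So $\Theta^{\otimes n}(\bar\rho)$ is admissible, and (9) applies. ∎

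## Appendix

*Proof of Lemma 1.* Put $L=k+d\log(d+1)+\log(1/\epsilon)$. Let a vector $v$ have Bargmann function $F(z)=\sum_mc_mz^m$. Parseval's identity on the torus gives
$$\|\Pi_{\le d}v\|^2=\sum_{|m|\le d}m!\,|c_m|^2\le e^L\sup_{|z_1|=\dots=|z_k|=1}|F(z)|^2.\tag{11}$$

A Gaussian unit vector has $F(z)=c\exp(\frac12z^TAz+b^Tz)$ with $\|A\|<1$. It satisfies $|F(z)|\le e^{|z|^2/2}$, and evaluating at $z=\bar b/2$ gives $|c|\le e^{-|b|^2/4}$. On the torus, therefore,
$$|F|\le\exp\big(-\tfrac14|b|^2+\tfrac k2+\sqrt k\,|b|\big).$$
If $|b|\ge8\sqrt L$, then (11) gives $\|\Pi_{\le d}v\|\le e^{-7L}\le\epsilon/2$. One representative covers all such vectors.

On the convex set $|c|\le1$, $\|A\|\le1$, $|b|\le8\sqrt L$, the map $(c,A,b)\mapsto F$ is $e^{O(L)}$-Lipschitz for the supremum norm on the torus. There are $O(k^2)$ real parameters. By (11), this set splits into $e^{O(k^2L)}$ cells whose truncated vectors have diameter at most $\epsilon$. Choose one Gaussian unit vector from each cell that contains one. ∎

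*Proof of Lemma 10.* We combine the passive twirl of [5] with Hayashi's random coding bound [19]. Let $\bar\omega$ be the uniform mixture of the states $S_{d/n}^{\otimes n}$ over the integers $0\le d\le nJ$. Put
$$\bar\omega_\alpha=D(\alpha)\bar\omega D(\alpha)^\dagger,\qquad\mathcal N=\Phi_{1,s}^{\otimes n},$$
so that $\mathbb E\,\bar\omega_\alpha=\mathcal N(\bar\omega)$. Let $M$ be the number of codewords, and let $T_\alpha$ project onto the positive part of $\bar\omega_\alpha-M\mathcal N(\bar\omega)$. We use the square-root measurement of the operators $T_{\alpha_m}$.

Its expected average error has the form $\operatorname{Tr}\omega A$ with $0\le A\le1$. The Hayashi–Nagaoka inequality [20] gives
$$\operatorname{Tr}\bar\omega A\le4\,\mathbb E\big[\operatorname{Tr}\bar\omega_\alpha(1-T_\alpha)+M\operatorname{Tr}\mathcal N(\bar\omega)T_\alpha\big].$$
For positive trace-class $U,V$, with $T$ the projection onto the positive part of $U-V$, and for $0<\lambda<1$, we have $\operatorname{Tr}U(1-T)+\operatorname{Tr}VT\le\operatorname{Tr}U^{1-\lambda}V^\lambda$ [21], [22]. Hence
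$$\operatorname{Tr}\bar\omega A\le4M^\lambda\operatorname{Tr}\mathcal N(\bar\omega^{1-\lambda})\,\mathcal N(\bar\omega)^\lambda\le4M^\lambda\sum_{d\le nJ}\big\|\Phi_{1,s}(S_{d/n}^{1-\lambda})\big\|_{1/(1-\lambda)}^n .$$
The last step uses Hölder's inequality and the subadditivity of $x^{1-\lambda}$ for commuting operators.

Let $H_p(u)$ be the Rényi entropy of order $p$ of $S_u$. Then $S_u^{1-\lambda}=e^{\lambda H_{1-\lambda}(u)}S_{u'}$, where $u'\to u$ uniformly on $[0,J]$ as $\lambda\to0$. With $u=d/n$, the $d$th summand equals
$$\exp\big(-n\lambda\,[H_{1/(1-\lambda)}(s+u')-H_{1-\lambda}(u)]\big).$$
By Dini's theorem, the bracket converges uniformly to $g(s+u)-g(u)$. By concavity this is at least $g(s+J)-g(J)>R$. For a small fixed $\lambda$, the error $\operatorname{Tr}\bar\omega A$ is therefore exponentially small.

The construction is covariant under passive unitaries, which act irreducibly on each $d$-photon subspace. So $A$ acts there as a scalar $a_d$. For $d\le nJ$, the state $S_{d/n}^{\otimes n}$ has exactly $d$ photons with probability
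$$\frac n{n+d}\binom{n+d}d\frac{d^dn^n}{(n+d)^{n+d}}\ge\frac n{(n+d)(n+d+1)}.$$
Thus $a_d=O(n^2)\operatorname{Tr}\bar\omega A=o(1)$, uniformly for $d\le nJ$. For larger $d$ we use $a_d\le1$. ∎
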